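# The Exact Price of Anarchy of Privacy-Aware Client Sampling in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a federated learning server samples clients in proportion to their privacy budgets, each client has a reason to overspend its budget in order to be selected. For their framework FedPCS, Yuan and Wang state a bound on the resulting price of anarchy (PoA) that grows without limit in the reward and in the inverse privacy costs. This paper determines the PoA of the underlying budget game exactly. With $N$ clients and $K<N$ draws, it equals $1+1/(4m_0(m_0+1))$, where $m_0=\frac NK[(\frac N{N-1})^K-1]$. This value is below $9/8$, and no smaller universal constant is possible. The bound holds for arbitrary rewards, for heterogeneous and correlated private costs, and for every information structure. We also obtain the exact values for mean-field clients and, when $K\le N/2$, for sampling without replacement. Next, under the correction-factor dynamics of FedPCS, we show that no universal bound exists for arbitrary initial budgets. For suitable initial budgets we prove a bound that tends to $9/8$ for large constant rewards. Finally, when only sampled clients count toward welfare, the PoA is $N/K$ for uniform sampling and $\Theta(\sqrt{N/K})$ for FedPCS. A capped power rule reduces it to $O(1+\log(N/K))$, which is the best order for any sampling rule.

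## I. Introduction

Federated learning (FL) [2] trains a shared model on data that remain with the clients, only some of whom take part in each round. To protect their data, clients perturb their updates, for instance under zero-concentrated differential privacy [3]. A larger privacy budget means less noise for the server and a higher privacy cost for the client.

FedPCS, due to Yuan and Wang [1], makes both the payment and the sampling weight of a client proportional to its budget. Its main efficiency guarantee [1, Theorem 6] is

$$\mathrm{PoA}\le\frac{R_{\max}}{2N}\sum_{i=1}^N\frac1{\varphi_i}\qquad\text{as }\rho_H\to\infty. \tag{1}$$

Here $R_{\max}$ is the largest unit reward, $\varphi_i$ is the cost coefficient of client $i$, and $\rho_H$ is the largest admissible budget. One client with a small cost makes the right side arbitrarily large. Moreover, (1) is derived at a budget profile that is postulated to be the worst equilibrium. This leaves three questions.

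**Key Question 1:** *How much welfare can privacy-aware sampling lose when clients are heterogeneous and do not know each other's costs?*

**Key Question 2:** *Does the guarantee survive when budgets can move only through costly correction factors?*

**Key Question 3:** *In what sense does privacy-aware sampling beat uniform sampling, and can another rule do better?*

Our contributions are as follows.

- *Exact PoA.* Theorem 1 replaces (1) by an attained value that depends only on $N$ and $K$ and never exceeds $9/8$. It needs no limit in $\rho_H$, and it covers pure, mixed, correlated and Bayes–Nash equilibria. The proof bounds each client's excess loss by a linear function of the budgets, and these functions sum to zero.
- *Correction-Factor Dynamics.* Theorem 2 gives a bound for the dynamic mean-field game of [1], adjustment costs included, that is uniform in the population, the costs and the horizon.
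- *Order-Optimal Sampling.* For the welfare that clients actually receive, Theorem 3 separates uniform sampling, FedPCS and an order-optimal rule.

Section II discusses related work, and Section III gives the model. Section IV locates the equilibria. Sections V–VII answer the three questions in turn, and Section VIII concludes.

## II. Related Work

### A. Client Sampling and Privacy Incentives in FL

Xu *et al.* optimize selection probabilities for given heterogeneous budgets [4], and design selection jointly with payments [5]. Lin and Wang [6] analyze the PoA of a Stackelberg game with privacy externalities on a social network. Liu and Wang [7] and Zhao and Chen [8] study budget choice with mean-field methods. Bassily *et al.* [9] consider data-sharing coalitions whose members choose their privacy levels.

The inefficiency studied here has a different source: clients compete for selection at a posted reward. We know of no PoA bound for this game other than (1).

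### B. Efficiency of Proportional Mechanisms

Johari and Tsitsiklis [10] determine the efficiency loss of proportional allocation, and Caragiannis and Voudouris [11] give bounds for broader equilibrium concepts. Mirrokni *et al.* [12] study the revenue of proportional lotteries in which only the winner pays. Hartline and Roughgarden [13] show that selection through wasteful payments costs a factor $\Theta(1+\log(N/K))$. Fotakis *et al.* [14] use allocation probabilities based on powers of the values for that objective.

In our game one action fixes the selection probability, the payment and the cost together, so these bounds do not apply directly. Section VII adapts the exponential-prior lower bound of [13] and the idea of power weights from [12], [14]. Our treatment of sampling without replacement uses a theorem of Yu [15].

## III. System Model and Problem Formulation

### A. Rewards and Privacy Costs

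There are $N$ clients and $T$ rounds, and the server makes $K$ draws per round, where $1\le K<N$. In Stage I the server announces rewards $R_t>0$. Theorem 1 holds for all rewards, so it covers whatever the server chooses in a Stackelberg equilibrium.

In Stage II client $i$ chooses budgets $\rho_i^t\in I=[\rho_L,\rho_H]\cap(0,\infty)$, where $0\le\rho_L<\rho_H\le\infty$. If sampled, it earns

$$w_i^t(\rho)=R_t\rho-\varphi_i\rho^2=R_t\rho\,(1-\rho/v_i^t),\qquad v_i^t=R_t/\varphi_i .$$

The costs $\varphi_i\in(0,1)$ may be random, with any joint law.

**Assumption 1.** Every client can earn a positive surplus, that is, $\rho_L<v_i^t$. Also $\mathbb E[1/\varphi_i]<\infty$.

We omit $t$ when the round is fixed. Let $\Pi$ be the projection onto $[\rho_L,\rho_H]$. The largest surplus of client $i$ is $w_i^{\rm opt}=w_i(\Pi(v_i/2))$.

### B. Privacy-Aware Client Sampling

Put $x_i=\rho_i/\sum_j\rho_j$ and $p(x)=1-(1-\min\{x,1\})^K$. Let $\pi_i$ be the probability that client $i$ is sampled. Three versions of the rule occur in [1].

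- **WR (with replacement).** Here $\pi_i=p(x_i)$, as in the utility [1, Eq. (14)].
- **MF (mean field).** Again $\pi_i=p(x_i)$, but a client treats the denominator $\sum_j\rho_j$ as fixed when it considers a deviation, as in [1, Eq. (19)].
- **WOR (without replacement).** Each draw picks a remaining client with probability proportional to its budget, as in the protocol of [1, Section III-C].

For WOR we use the standard representation by exponential clocks (see, e.g., [16]). Give each client $j$ an independent exponential clock of rate $\rho_j$, and select the first $K$ to ring. If $Z$ is the $K$-th ring among the opponents of $i$, then

$$\pi_i=\mathbb E[1-e^{-\rho_iZ}]. \tag{2}$$

In all three versions, $\pi_i$ is a positive, nondecreasing and concave function of $\rho_i$ that tends to $0$ at $0$. Hence its elasticity $\varepsilon_i=\partial\ln\pi_i/\partial\ln\rho_i$ lies in $[0,1]$. For MF this derivative is taken with the denominator fixed.

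### C. Problem Formulation

The PoA analysis in [1, Section VI] takes the budgets as the decision variables. We do the same, and return to correction factors in Section VI. The utility of client $i$ is

$$U_i=\sum_t\pi_i^t\,w_i^t(\rho_i^t).$$

**Definition 1 (Equilibrium).** Each client observes its own cost and an arbitrary signal, and chooses its budgets as a function of these. Write $\mathbb E_i$ for expectation given this information. A profile is an equilibrium if each client's choice almost surely maximizes $\mathbb E_i[U_i]$. For MF, costs and budgets are deterministic, as in [1].

Signals may include private coins and recommendations, so mixed and correlated equilibria are covered. Since utilities add over rounds, an equilibrium restricts to an equilibrium of each round.

**Definition 2 (Price of Anarchy).** Following [1], let $SW=\sum_{t,i}w_i^t(\rho_i^t)$, and let $SW^{\rm opt}$ be its maximum over admissible budgets. The PoA is the supremum of $\mathbb E[SW^{\rm opt}]/\mathbb E[SW]$ over rewards, cost laws, signals and equilibria.

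## IV. Equilibrium Analysis

Call a sampling rule *$s$-regular*, for $s\ge0$, if $\pi_i$ is positive and nondecreasing in $\rho_i$ and $\pi_i/\rho_i^s$ is nonincreasing in $\rho_i$. Uniform sampling is $0$-regular. By concavity, WR, MF and WOR are $1$-regular.

**Lemma 1 (Undominated Budgets).** Under an $s$-regular rule, every budget outside

$$J_i=\Big[\Pi\big(\tfrac12v_i\big),\ \Pi\big(\tfrac{1+s}{2+s}v_i\big)\Big]\subset(0,v_i)$$

is strictly dominated by the nearest point of $J_i$.

***Proof.*** Fix the other budgets. The product $\pi_iw_i$ strictly increases on $(0,v_i/2]$. On $[\frac{1+s}{2+s}v_i,v_i]$ it equals $(\pi_i/\rho^s)(\rho^sw_i)$. The first factor is positive and nonincreasing, and the second is nonnegative and strictly decreasing. On $[v_i,\infty)$ it equals $-\pi_i|w_i|$, which also strictly decreases. ∎

**Proposition 1 (Existence).** For deterministic costs, each of WR, MF and WOR has a pure equilibrium.

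***Proof.*** The function $\ln\pi_i+\ln w_i$ is strictly concave in $\rho_i$ on $(0,v_i)$. By Lemma 1 the best response lies in the compact interval $J_i$, so it is unique and depends continuously on the profile. Apply Brouwer's theorem on $\prod_iJ_i$ in each round. ∎

**Remark 1.** The derivation of (1) places all budgets at $\rho_H$. In the budget game this choice is strictly dominated once $\rho_H>2v_i/3$. Also, (1) cannot hold for all parameters, since its right side is $1/2$ when $R_t=\varphi_i=1/2$. Likewise, Lemma 1 with $s=0$ shows that uniform sampling has PoA $1$ under Definition 2, in contrast to [1, Proposition 4]. We therefore use no result of [1]. Section VII gives a welfare measure under which privacy-aware sampling does beat uniform sampling.

## V. Efficiency Analysis via the Price of Anarchy

### A. Comparing Heterogeneous Opponents to Identical Opponents

For $1\le j\le K$, set $a_j=N-1$ under WR and MF, and $a_j=N-j$ under WOR. A client with budget $r$ whose opponents all have budget $1$ is sampled with probability

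$$P(r)=1-\prod_{j=1}^K\frac{a_j}{a_j+r}.$$

Let $m(r)$ be the reciprocal of this client's elasticity. For WR and WOR, $m(r)=P(r)/(rP'(r))$. For MF, evaluating $p(x)/(xp'(x))$ at $x=r/(N-1+r)$ gives

$$m(r)=\frac1K\sum_{j=0}^{K-1}\Big(1+\frac r{N-1}\Big)^j .$$

Write $m_0=m(1)$ and $b=m'(1)$, and let $H_n=\sum_{j\le n}1/j$.

**Lemma 2 (Convexity).** The function $m$ is nondecreasing, convex and at least $1$, and

$$m_0=\begin{cases}\dfrac NK\Big[\Big(\dfrac N{N-1}\Big)^K-1\Big]&\text{for WR},\\[8pt] \dfrac{N-1}K\Big[\Big(\dfrac N{N-1}\Big)^K-1\Big]&\text{for MF},\\[8pt] \dfrac K{(N-K)(H_N-H_{N-K})}&\text{for WOR}.\end{cases} \tag{3}$$

We have $0\le b\le1$ for WR, for MF, and for WOR with $K\le N/2$. For WOR, $m(r)$ is nondecreasing in $K$.

The proof is in Appendix A. Under WOR, $\pi_i$ depends on every opponent's budget separately. The next lemma, proved in Appendix B, controls it through the average $\bar\rho_{-i}=\frac1{N-1}\sum_{j\ne i}\rho_j$.

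**Lemma 3 (Comparison).** For any budget profile, define $r_i$ by $P(r_i)=\pi_i$. Then $r_i\ge\rho_i/\bar\rho_{-i}$ and $\varepsilon_i\le1/m(r_i)$.

### B. Comparing Privacy-Aware Sampling to the Social Optimum

For $\mu>0$ define

$$\Lambda(\mu)=1+\frac1{4\mu(\mu+1)},\qquad \lambda=\Lambda(m_0),\qquad g(\mu)=\frac{2\mu+1}{4(\mu+1)}-\frac{\lambda\mu}{2\mu+1}.$$

At the budget $\rho=\frac{\mu+1}{2\mu+1}v_i$, direct substitution gives

$$\frac{\rho\,w_i'(\rho)}{w_i(\rho)}=-\frac1\mu,\qquad \frac{Rv_i}4=\Lambda(\mu)\,w_i(\rho),\qquad \frac{Rv_i}4-\lambda w_i(\rho)=R\rho\,g(\mu). \tag{4}$$

**Lemma 4 (Linear Bound).** The function $g$ is decreasing, with limit $g(\infty)=(1-\lambda)/2$. If $0\le b\le1\le m_0$, then for every $u>0$,

$$g\Big(m_0-b+\frac bu\Big)\le c\,(u-1),\qquad\text{where } c=\frac b{4m_0(m_0+1)^2}.$$

The proof is in Appendix C. We can now prove the main result.

**Theorem 1 (Exact Price of Anarchy).** Consider WR or MF with $K<N$, or WOR with $K\le N/2$, and let $m_0$ be given by (3). Every equilibrium satisfies

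$$\mathbb E[SW^{\rm opt}]\le\Big(1+\frac1{4m_0(m_0+1)}\Big)\,\mathbb E[SW]. \tag{5}$$

If $\rho_H\ge\frac43\rho_L$, a pure equilibrium of identical clients attains equality, so that $\mathrm{PoA}=\Lambda(m_0)\le 9/8$. For WOR with $N/2<K<N$, inequality (5) holds with the value of $m_0$ for $\lfloor N/2\rfloor$ draws.

***Proof.*** Fix a round and an equilibrium. By Lemma 1, $\rho_i\in J_i$ almost surely, so all budgets are integrable. Put

$$u_i=\frac{\mathbb E_i[\bar\rho_{-i}]}{\rho_i},\qquad \psi(u)=\frac1{m_0-b+b/u}.$$

Since $0\le b\le m_0$, the function $\psi$ is nondecreasing and concave.

*Step 1: the elasticity that a client perceives.* We have $0\le\rho_i\,\partial\pi_i/\partial\rho_i\le1$, so we may differentiate under $\mathbb E_i$. The elasticity of $\mathbb E_i[\pi_i]$ is therefore $\bar\varepsilon_i=\mathbb E_i[\pi_i\varepsilon_i]/\mathbb E_i[\pi_i]$.

By convexity, $m(r)\ge m_0-b+br$. Lemma 3 then gives $\varepsilon_i\le\psi(1/r_i)$, and hence

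$$\bar\varepsilon_i\le\frac{\mathbb E_i[P(r_i)\psi(1/r_i)]}{\mathbb E_i[P(r_i)]}\overset{(a)}\le\mathbb E_i[\psi(1/r_i)]\overset{(b)}\le\psi(\mathbb E_i[1/r_i])\overset{(c)}\le\psi(u_i). \tag{6}$$

Here (a) holds because an increasing and a nonincreasing function of $r_i$ have nonpositive covariance. Step (b) is Jensen's inequality, and (c) uses $1/r_i\le\bar\rho_{-i}/\rho_i$.

*Step 2: the loss of one client.* We claim that

$$w_i^{\rm opt}-\lambda w_i(\rho_i)\le cR\rho_i(u_i-1)=cR\big(\mathbb E_i[\bar\rho_{-i}]-\rho_i\big). \tag{7}$$

There are three cases.

- Suppose $\rho_i=\rho_L$. Lemma 1 forces $\rho_i=\Pi(v_i/2)$, so the left side is $(1-\lambda)w_i^{\rm opt}\le0$. The right side is nonnegative because all budgets are at least $\rho_L$.
- Suppose $\rho_L<\rho_i\le v_i/2$. Again $\rho_i=\Pi(v_i/2)$, and now $w_i(\rho_i)\ge R\rho_i/2$. The left side is at most $R\rho_i\,g(\infty)\le R\rho_i\,g(1/\psi(u_i))$.
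- Suppose $\rho_i>\max\{\rho_L,v_i/2\}$. Write $\rho_i=\frac{\mu+1}{2\mu+1}v_i$ with $\mu>0$. A small decrease of the budget is feasible and is not profitable, so (4) gives $\bar\varepsilon_i-1/\mu\ge0$. By (6), $\mu\ge1/\psi(u_i)$. Since $w_i^{\rm opt}\le Rv_i/4$, the left side is at most $R\rho_i\,g(\mu)\le R\rho_i\,g(1/\psi(u_i))$.

In the last two cases, Lemma 4 completes the proof of (7).

*Step 3: cancellation.* Every profile satisfies $\sum_i\bar\rho_{-i}=\sum_i\rho_i$. Taking expectations in (7) and summing over clients and rounds proves (5).

For WOR with $K>N/2$, take $m_0$ and $b$ from $\lfloor N/2\rfloor$ draws. Since $m$ is nondecreasing in $K$, the bound $m(r)\ge m_0-b+br$ still holds. Steps 1–3 then apply unchanged.

*Step 4: tightness.* Take identical clients and a constant reward such that $[v/2,2v/3]\subset I$. This is possible when $\rho_H\ge\frac43\rho_L$. Let every client choose $\frac{m_0+1}{2m_0+1}v$, which lies in that interval. Each elasticity equals $1/m_0$, so the first-order condition holds by (4). The payoff is log-concave on $(0,v)$ and nonpositive beyond $v$, so this profile is an equilibrium. By (4), its welfare ratio is $\Lambda(m_0)$. ∎

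Thus neither heterogeneity nor incomplete information can make the loss worse than it is for identical clients. As $K/N\to0$, all three values in (3) tend to $1$. Hence $9/8$ is the best universal constant for each version.

Table I evaluates the theorem at the population size, sampling ratios and budget interval used in the experiments of [1].

**Table I.** PoA for $N=100$ and $I=[0.01,12]$, to three decimals.

| $K$ | WR | MF | WOR |
|---|---|---|---|
| 20 | 1.106 | 1.108 | 1.104 |
| 50 | 1.083 | 1.084 | 1.070 |
| 80 | 1.064 | 1.065 | at most 1.071 |

## VI. Efficiency under Correction-Factor Dynamics

We turn to the dynamic mean-field game of [1, Eqs. (19)–(20)], with deterministic costs and $I=(0,\infty)$. Given a sequence $\phi(t)$, client $i$ chooses correction factors $\alpha_i^t\in[0,1]$ to maximize

$$\sum_tp\Big(\frac{\rho_i^t}{N\phi(t)}\Big)\big[w_i^t(\rho_i^t)-(1-\varphi_i)(\alpha_i^t)^2\big]\quad\text{subject to}\quad\rho_i^{t+1}=(1-\alpha_i^t)\phi(t)+\alpha_i^t\rho_i^t .$$

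At an equilibrium all clients act optimally and $\phi(t)=\frac1N\sum_i\rho_i^t$. The benchmark $SW^{\rm opt}$ still allows arbitrary budgets, as in [1]. Put $R_{\min}=\min_tR_t$, $\gamma_t=R_t/R_{\min}$ and $\Gamma=\max_t\gamma_t$.

This game is not equivalent to the budget game. Suppose that identical clients with cost $\varphi$ all start at the budget $yR_{\min}/\varphi$. Then no budget can ever move, and the welfare ratio is

$$\frac{\sum_t\gamma_t^2}{\sum_t4y(\gamma_t-y)}.$$

This ratio is unbounded as $y\to0$. It is also unbounded for $y=1/2$ as $\Gamma\to\infty$. A constant bound must therefore restrict both the initial budgets and the variation of the rewards.

**Theorem 2 (Dynamic Game).** Suppose that each client either chooses its initial budget as part of its optimization, or starts in $[\frac{R_{\min}}{2\varphi_i},\frac{2R_{\max}}{3\varphi_i}]$. If

$$\vartheta:=\frac{4\Gamma}3-1+\frac{\sqrt5}{R_{\min}}<1,$$

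then every equilibrium satisfies $SW\ge(1-\vartheta^2)\,SW^{\rm opt}$.

The proof is in Appendix D. For a constant reward $R$, the welfare ratio is at most $9/8+O(1/R)$, uniformly in $N$, $K$, $T$ and the costs. By comparison, (1) grows linearly in $R$.

The constant $9/8$ is again sharp. Take $K=1$ and identical clients that stay at $2v/3$ with $\alpha_i^t=0$. By Step 4 for MF, each client maximizes its payoff in every round, and it pays no adjustment cost. This is an equilibrium with ratio $9/8$.

## VII. Sampling Rule Design for Realized Welfare

The quantity $SW$ counts a client's surplus whether or not the client is sampled. It therefore gives a rule no credit for selecting low-cost clients. We now return to the budget game, fix one round, take $I=(0,\infty)$, and consider

$$RW=\sum_i\pi_iw_i(\rho_i),\qquad RW^{\rm opt}=\frac R4\max_{|\mathcal S|=K}\sum_{i\in\mathcal S}v_i .$$

A sampling rule is any measurable map from budgets to probabilities with $\sum_i\pi_i\le K$. The benchmark $RW^{\rm opt}$ is the best value over all rules and budgets. Define $\mathrm{PoA}^{RW}$ as in Definition 2, and put $n=N/K$.

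The *capped power rule* is

$$\pi_i=\min\{1,(\rho_i/\theta)^s\},\qquad s=\ln n, \tag{8}$$

where $\theta>0$ is the unique number for which $\sum_i\pi_i=K$. Systematic sampling [17] selects exactly $K$ clients with these probabilities. The rule uses no knowledge of the costs.

**Theorem 3 (Order-Optimal Sampling).**

1. Uniform sampling, with $\pi_i=K/N$, has $\mathrm{PoA}^{RW}=n$.
2. WR has $\frac{27}{64}\sqrt n\le\mathrm{PoA}^{RW}\le3\sqrt n$.
3. Under rule (8), every profile of undominated budgets satisfies $RW^{\rm opt}\le\frac e2(2+\ln n)\,RW$.
4. There are i.i.d. private costs for which every equilibrium of every sampling rule satisfies $\mathbb E[RW^{\rm opt}]\ge\frac14(\ln n)\,\mathbb E[RW]$.

The proof is in Appendix E. Under realized welfare, FedPCS improves on uniform sampling by a factor of order $\sqrt{N/K}$. Rule (8) reduces the remaining loss from polynomial to logarithmic. These statements concern client welfare, and we make no claim about model accuracy under (8).

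## VIII. Conclusion

We determined the exact PoA of the budget game behind FedPCS. It is at most $9/8$, and identical clients are the worst case even among correlated private costs. The same constant governs the correction-factor game for large constant rewards and suitable initial budgets. For realized welfare, the best achievable order is logarithmic in $N/K$. The exact value for WOR with $K>N/2$ remains open, as does the dynamic game outside the range of Theorem 2.

## References

[1] W. Yuan and X. Wang, "A game-theoretic framework for privacy-aware client sampling in federated learning," arXiv:2412.05636, 2024.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *Proc. TCC*, 2016.

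[4] R. Xu, Y.-J. A. Zhang, and J. Huang, "Tackling privacy heterogeneity in differentially private federated learning," arXiv:2602.22633, 2026.

[5] R. Xu, Y.-J. A. Zhang, and J. Huang, "JSAM: Privacy straggler-resilient joint client selection and incentive mechanism design in differentially private federated learning," arXiv:2602.21844, 2026.

[6] C. Lin and X. Wang, "Multi-hop privacy propagation for differentially private federated learning in social networks," arXiv:2508.07676, 2025.

[7] T. Liu and X. Wang, "FEDBUD: Joint incentive and privacy optimization for resource-constrained federated learning," arXiv:2604.10499, 2026.

[8] K. Zhao and X. Chen, "Multi-agent privacy game in federated learning: A unified mean-field view," arXiv:2607.23029, 2026.

[9] R. Bassily, K. Donahue, D. Sen, A. Zhao, and J. Ziani, "Data sharing with endogenous choices over differential privacy levels," arXiv:2602.09357, 2026.

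[10] R. Johari and J. N. Tsitsiklis, "Efficiency loss in a network resource allocation game," *Math. Oper. Res.*, vol. 29, 2004.

[11] I. Caragiannis and A. A. Voudouris, "Welfare guarantees for proportional allocations," arXiv:1402.3447, 2014.

[12] V. Mirrokni, S. Muthukrishnan, and U. Nadav, "Quasi-proportional mechanisms: Prior-free revenue maximization," arXiv:0909.5365, 2009.

[13] J. D. Hartline and T. Roughgarden, "Optimal mechanism design and money burning," in *Proc. STOC*, 2008.

[14] D. Fotakis, D. Tsipras, C. Tzamos, and E. Zampetakis, "Efficient money burning in general domains," in *Proc. SAGT*, 2015.

[15] Y. Yu, "On stochastic comparisons of order statistics from heterogeneous exponential samples," *J. Appl. Probab.*, vol. 58, 2021; arXiv:1607.06564.

[16] P. S. Efraimidis and P. G. Spirakis, "Weighted random sampling with a reservoir," *Inf. Process. Lett.*, vol. 97, 2006.

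[17] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.

## Appendix A: Proof of Lemma 2

Consider WR and WOR first. Put

$$\eta_j=\frac1{a_j+r},\qquad \sigma_k=\sum_{j=1}^K\eta_j^k,\qquad Q_j=\prod_{l\le j}\Big(1+\frac r{a_l}\Big),\qquad Q=Q_K .$$

Then $P=1-1/Q$ and $Q'=Q\sigma_1$. Since $Q_j-Q_{j-1}=r\eta_jQ_j$, we have

$$m=\frac F{\sigma_1},\qquad\text{where}\quad F=\frac{Q-1}r=\sum_j\eta_jQ_j=\sum_j\frac{Q_{j-1}}{a_j}.$$

So $m$ is a weighted average of $1<Q_1<\dots<Q_K$, with weights proportional to $\eta_j$. It is therefore at least $1$ and nondecreasing in $K$. Setting $r=1$ gives (3). The polynomial $F$ has nonnegative coefficients and $\sigma_1$ decreases, so $m$ is nondecreasing in $r$.

Using $\sigma_1'=-\sigma_2$ and $\sigma_2'=-2\sigma_3$, we obtain

$$m''=\frac{F''}{\sigma_1}+\frac{2F\sigma_2}{\sigma_1^2}\Big(\frac{F'}F+\frac{\sigma_2}{\sigma_1}-\frac{\sigma_3}{\sigma_2}\Big).$$

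Let $L_j=\sum_{l<j}\eta_l$, so that $F'=\sum_j\eta_jQ_jL_j$. Both $Q_j$ and $L_j$ increase with $j$. Chebyshev's sum inequality with weights $\eta_j$ gives

$$\frac{F'}F\ge\frac{\sum_j\eta_jL_j}{\sigma_1}=\frac{\sigma_1^2-\sigma_2}{2\sigma_1}.$$

Consequently

$$\frac{F'}F+\frac{\sigma_2}{\sigma_1}\ge\frac{\sigma_1^2+\sigma_2}{2\sigma_1}\ge\sqrt{\sigma_2}\ge\max_j\eta_j\ge\frac{\sigma_3}{\sigma_2},$$

which proves $m''\ge0$.

Next, $m'/m=Q\sigma_1/(Q-1)-1/r+\sigma_2/\sigma_1$. At $r=1$ we have $Q=1+m_0\sigma_1$, so

$$b=1+m_0\Big(\sigma_1+\frac{\sigma_2}{\sigma_1}-1\Big).$$

Moreover $\sigma_1+\sigma_2/\sigma_1\le(K+1)\max_j\eta_j$. The right side equals $(K+1)/N$ for WR and $(K+1)/(N-K+1)$ for WOR. It is at most $1$ in the stated ranges, so $b\le1$.

For MF, $m$ is a polynomial with nonnegative coefficients and constant term $1$. It is therefore nondecreasing, convex and at least $1$. The identity $m^{\rm WR}(r)=(1+\frac r{N-1})\,m^{\rm MF}(r)$ gives (3) and $b^{\rm MF}\le b^{\rm WR}\le1$. ∎

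## Appendix B: Proof of Lemma 3

For WR and MF, $\pi_i$ and $\varepsilon_i$ depend only on $\rho_i/\bar\rho_{-i}$, so both claims hold with equality.

For WOR, rescale the budgets so that $\bar\rho_{-i}=1$. Let $Z$ be as in (2), and let $Y$ be the $K$-th smallest of $N-1$ independent exponentials of rate $1$. Then $P(r)=\mathbb E[1-e^{-rY}]$.

Yu's theorem [15] states that an order statistic of independent exponentials with arbitrary positive rates is larger, in the star order, than the same order statistic of an i.i.d. exponential sample of the same size. In terms of distribution functions, this means that $h=F_Z^{-1}\circ F_Y$ has $h(y)/y$ nondecreasing on $(0,\infty)$. We realize $Z$ as $h(Y)$.

As $y\to0$, we have $F_Y(y)\sim\binom{N-1}Ky^K$ and $F_Z(y)\sim E_Ky^K$, where $E_K$ is the $K$-th elementary symmetric polynomial of the opponents' budgets. Maclaurin's inequality gives $E_K\le\binom{N-1}K$. Hence $\lim_{y\to0}h(y)/y\ge1$, and so $h(y)\ge y$ for all $y$. By (2), $\pi_i\ge P(\rho_i)$, which is the claim $r_i\ge\rho_i$.

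Now put $X=e^{-\rho_ih(Y)}$ and $X_0=e^{-r_iY}$. These have the same mean, by the definition of $r_i$. The continuous nondecreasing function $\rho_ih(y)/y-r_i$ must therefore vanish at some $y_0$. It follows that $(Y-y_0)(X-X_0)\le0$.

The function $\Phi(x)=-x\ln x$ is concave, and $\Phi'(X_0)=r_iY-1$. Thus

$$\mathbb E\Phi(X)-\mathbb E\Phi(X_0)\le\mathbb E[(r_iY-1)(X-X_0)]=r_i\,\mathbb E[(Y-y_0)(X-X_0)]\le0 .$$

Finally, $\mathbb E\Phi(X)=\pi_i\varepsilon_i$ by (2), while $\mathbb E\Phi(X_0)=r_iP'(r_i)=\pi_i/m(r_i)$. ∎

## Appendix C: Proof of Lemma 4

Since $\lambda>1$, we have $g'(\mu)=(2\mu+2)^{-2}-\lambda(2\mu+1)^{-2}<0$. The limit at infinity is immediate. If $b=0$, the inequality reads $g(m_0)\le0$, and indeed $g(m_0)=0$.

Let $b>0$. Put $A=m_0+1$, $B=2m_0+1$ and $d=b/u-b>-b$. From $g(\mu)=\frac\mu{2\mu+1}(\Lambda(\mu)-\Lambda(m_0))$ we get

$$g(m_0+d)=-\frac{d(B+d)}{4m_0A(A+d)(B+2d)},\qquad c(u-1)=-\frac{bd}{4m_0A^2(b+d)}.$$

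All denominators are positive. The claim is therefore equivalent to

$$d\,\big[A(b+d)(B+d)-b(A+d)(B+2d)\big]\ge0 .$$

Expanding shows that the left side equals

$$d^2\big[(b+d)(A-2b)+(A-b)(B-2b)\big].$$

This is nonnegative because $b+d>0$ and $B>A\ge2\ge2b$. ∎

## Appendix D: Proof of Theorem 2

Write $R=R_{\min}$ and $\kappa=2\Gamma/3$. The condition $\vartheta<1$ implies $\kappa<1$ and $R>3$. Define

$$y_i^t=\frac{\varphi_i\rho_i^t}R,\qquad \xi_i=\frac{1/\varphi_i}{\sum_j1/\varphi_j},\qquad \bar y^t=\sum_i\xi_iy_i^t,\qquad f_t(y)=4y(\gamma_t-y).$$

In units of $R^2/(4\varphi_i)$, the surplus of client $i$ is $f_t(y_i^t)$, and its adjustment cost is at most $4\varphi_i(1-\varphi_i)/R^2\le R^{-2}$. At normalized budget $y$ it is sampled with probability $q_i^t(y)=p(\xi_iy/\bar y^t)$, where $\bar y^t$ is held fixed.

Let $\hat y$ be the projection of $y$ onto $[1/2,\kappa]$. Put $d=|y-\hat y|$ and $z=\max\{y,1/2\}$.

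*Step 1: the projected path is feasible.* A path is feasible exactly when each $\rho^{t+1}$ lies between $\rho^t$ and $\phi(t)$. Suppose $\rho^t\le\rho^{t+1}\le\phi(t)$. After projection, either the two budgets coincide, or $\hat\rho^t<\hat\rho^{t+1}\le\rho^{t+1}\le\phi(t)$. The other order is symmetric. By hypothesis, the projected initial budget is also available.

*Step 2: the gain from projecting.* Dropping indices, we claim that

$$q(\hat y)f(\hat y)-q(y)f(y)\ge4q(z)d^2 .$$

This is trivial for $y\in[1/2,\kappa]$. For $y<1/2$, it follows from $q(y)\le q(1/2)$, $f(y)\ge0$ and

$$f(1/2)-f(y)=4d\,(\gamma_t-\tfrac12-y)\ge4d^2 .$$

For $y>\kappa$, it follows from $q(\kappa)\ge\kappa q(y)/y$, $f(\kappa)\ge0$ and

$$\kappa f(\kappa)-yf(y)=4d\,[y^2+y\kappa+\kappa^2-\gamma_t(y+\kappa)]\ge4d^2(y+\kappa/2),$$

where we used $\gamma_t\le3\kappa/2$.

The original adjustment costs are nonnegative. Those of the projected path reduce the payoff by at most $q(z)R^{-2}$ per round. Optimality of client $i$ therefore gives $\sum_tq_i^t(z_i^t)\,(4(d_i^t)^2-R^{-2})\le0$. Multiplying by $\xi_i/p(\xi_i)$ and summing over $i$ yields

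$$\sum_t\sum_i\xi_i\omega_i^t\big(4(d_i^t)^2-R^{-2}\big)\le0,\qquad \omega_i^t=\frac{q_i^t(z_i^t)}{p(\xi_i)}. \tag{9}$$

Since $p$ is concave and nondecreasing with $p(0)=0$, the weight $\omega_i^t$ lies between $1$ and $z_i^t/\bar y^t$.

*Step 3: removing the weights.* Fix a round, and let $\nu_i=\min\{1,z_i/\bar y\}\le\omega_i$. If $4d_i^2\ge R^{-2}$, then $\omega_i(4d_i^2-R^{-2})\ge4\nu_id_i^2-R^{-2}$. Otherwise $d_i<1/6$, so $z_i\le\frac32y_i$ and $\omega_i\le1+\frac{3y_i}{2\bar y}$. In both cases,

$$\omega_i(4d_i^2-R^{-2})\ge4\nu_id_i^2-R^{-2}\Big(1+\frac{3y_i}{2\bar y}\Big). \tag{10}$$

We next show that

$$\sum_i\xi_i\nu_id_i^2\ge\frac12\sum_i\xi_id_i^2 . \tag{11}$$

If $\bar y\le1$, then every $\nu_i\ge1/2$ and (11) follows. Otherwise put $\delta=\bar y-\kappa>\bar y-1>0$. It suffices to prove $(\nu_i-\frac12)d_i^2\ge2\delta(y_i-\bar y)$ for each $i$, because the right side has $\xi$-average zero.

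- If $y_i\ge\bar y$, then $\nu_i=1$ and $d_i^2=(\delta+y_i-\bar y)^2\ge4\delta(y_i-\bar y)$.
- If $y_i<\bar y$ and $z_i\ge\bar y/2$, the left side is nonnegative and the right side is negative.
- If $z_i<\bar y/2$, then $\frac12-\nu_i\le\frac\delta{2\bar y}$ and $d_i\le z_i<\bar y/2$. The left side is at least $-\delta\bar y/8$, and the right side is at most $-\delta\bar y$.

This proves (11). Combining (9)–(11) gives

$$\frac1T\sum_{t,i}\xi_i\,(2d_i^t)^2\le\frac5{R^2}.$$

*Step 4: the welfare loss.* The normalized loss of a client is $\gamma_t^2-f_t(y)=(2y-\gamma_t)^2$. Also $|2y-\gamma_t|\le\frac43\Gamma-1+2d$. By Minkowski's inequality and $\gamma_t\ge1$,

$$1-\frac{SW}{SW^{\rm opt}}=\frac{\sum_{t,i}\xi_i(2y_i^t-\gamma_t)^2}{\sum_t\gamma_t^2}\le\vartheta^2 .\qquad∎$$

## Appendix E: Proof of Theorem 3

Let $\mathcal S$ be a set of $K$ clients with the largest values $v_i$. Under an $s$-regular rule, Lemma 1 shows that undominated budgets satisfy $v_i\le2\rho_i$ and $w_i(\rho_i)\ge R\rho_i/(2+s)$. Hence

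$$\frac{RW^{\rm opt}}{RW}\le\frac{2+s}2\cdot\frac{\sum_{i\in\mathcal S}\rho_i}{\sum_i\pi_i\rho_i}. \tag{12}$$

*Part 1.* Every client chooses $v_i/2$, so the ratio is $n\sum_{i\in\mathcal S}v_i/\sum_iv_i$. Its supremum is $n$.

*Part 2.* Put $y_i=Kx_i$, $Y=\sum_{i\in\mathcal S}y_i\le K$ and $M=\sum_i\pi_iy_i$. We have $\pi_i\ge1-e^{-y_i}\ge y_i/(1+y_i)$. The Cauchy–Schwarz inequality, applied over all clients and then over $\mathcal S$, gives

$$M\ge\frac{K^2}{N+K}\ge\frac{K^2}{2N},\qquad M\ge\frac{Y^2}{K+Y}\ge\frac{Y^2}{2K}.$$

Multiplying these gives $Y\le2\sqrt n\,M$. The upper bound follows from (12) with $s=1$.

For the lower bound, give $K$ clients the value $v$ and the others the value $v/\sqrt n$, where $v>R\sqrt n$. An equilibrium exists by Proposition 1. There we have $\pi_i\le Kx_i$, $\rho_iw_i(\rho_i)\le\frac4{27}Rv_i^2$ and $\rho_i\ge v_i/2$. Since $\sum_iv_i^2\le2Kv^2$ and $\sum_iv_i\ge Kv\sqrt n$,

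$$RW\le\frac{8KR}{27}\cdot\frac{\sum_iv_i^2}{\sum_iv_i}\le\frac{16KRv}{27\sqrt n}.$$

On the other hand, $RW^{\rm opt}=KRv/4$.

*Part 3.* The threshold $\theta$ is nondecreasing in $\rho_i$. So $\pi_i/\rho_i^s=\min\{\rho_i^{-s},\theta^{-s}\}$ is nonincreasing in $\rho_i$, and $\pi_i=K-\sum_{j\ne i}\pi_j$ is nondecreasing. The rule is therefore $s$-regular.

Put $y_i=\rho_i/\theta$. Then $\pi_iy_i=\pi_i^{1+1/s}+(y_i-1)_+$. Jensen's inequality gives $\sum_i\pi_i^{1+1/s}\ge Kn^{-1/s}=K/e$. Hence

$$\sum_{i\in\mathcal S}y_i\le K+\sum_i(y_i-1)_+\le e\sum_i\pi_iy_i ,$$

and (12) gives the claim.

*Part 4.* We adapt the argument of [13]. Let $v_i=R+L\zeta_i$, where $L>0$ and the $\zeta_i$ are independent exponentials of mean $1$. Then $\varphi_i=R/v_i\in(0,1)$. Each client observes only its own cost and independent private coins.

Fix a rule and an equilibrium. By independence, the probability $\bar\pi_i(\rho)$ that client $i$ is sampled when it chooses $\rho$ does not depend on its information. Its equilibrium utility at value $v$ is

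$$V_i(v)=\sup_{\rho>0}\ \bar\pi_i(\rho)\,R\rho\,(1-\rho/v)\in[0,Rv/4].$$

This function is nondecreasing in $v$ and convex in $1/v$, so it is locally Lipschitz. If it is differentiable at $v$ and $\rho$ attains the supremum, then

$$V_i'(v)=R\,\bar\pi_i(\rho)\,\rho^2/v^2\le R\,\bar\pi_i(\rho).$$

The inequality holds because $V_i(v)\ge0$ forces $\rho\le v$ whenever $\bar\pi_i(\rho)>0$. Integration by parts against the exponential law gives

$$\mathbb E[V_i(v_i)]=V_i(R)+L\,\mathbb E[V_i'(v_i)]\le R^2/4+LR\,\mathbb E[\pi_i].$$

Summing over clients, we get $\mathbb E[RW]\le NR^2/4+LRK$.

The $j$-th largest of the $\zeta_i$ has mean $\sum_{l=j}^N1/l$. Therefore $\mathbb E[RW^{\rm opt}]\ge\frac14LRK(1+H_N-H_K)$. Since $1+H_N-H_K>\ln n$, the claim holds for all sufficiently large $L$, and the choice of $L$ does not depend on the rule. ∎
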